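# Optimal Multi-Stage Reductions from Multi-Class to Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction from $n$-class to binary classification has *regret ratio* $C$ if the excess error of the multi-class predictor is always at most $C$ times that of the underlying binary classifier. Error-correcting tournaments achieve a ratio of $5.5$ with $O(\log n)$ classifier calls and $O(\log n)$ successive training stages. They leave open the best possible ratio and the number of stages that a constant ratio requires.

We determine both. For every $\delta>0$, we give a tournament with ratio $2+\delta$ and $O_\delta(\log n)$ calls, and we show that no reduction has ratio below $2-2/n$. For tournaments with a deterministic decoder, the optimal ratio tends to $3$. We then prove that $\Theta(\log\log n)$ stages are necessary and sufficient for a constant ratio, and that this many stages already give the ratio $2+\delta$. This exponential saving requires comparisons between groups of labels: pairwise comparisons need $\Omega(\log n)$ stages.

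## 1 Introduction

A standard way to solve a multi-class problem is to turn its examples into binary examples, train a binary classifier, and decode its answers. The binary classifier will make avoidable mistakes, and the decoder may amplify them. The amplification can be limited by training in stages, so that later classifiers review the decisions of earlier ones, but each stage must wait for the previous one. *How small can the amplification be, and how many stages does that take?*

Output codes (Dietterich and Bakiri, 1995; Allwein et al., 2000) bound the multi-class error by the binary error, but can be inconsistent under label noise. Langford and Beygelzimer (2005) gave a consistent single-stage reduction based on Hadamard codes, with a square-root excess error bound. Beygelzimer, Langford and Ravikumar (2009) obtained linear bounds. Their *filter tree* has ratio $\lceil\log_2 n\rceil$, and for their *error-correcting tournaments* they report a ratio of $5.5$ in logarithmic time. Their bound approaches $3$ only when the number of repeated tournaments exceeds $n$. For deterministic reductions without importance weights, they proved a lower bound of $2$, and of essentially $3$ if the number of rounds is fixed in advance.

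To our knowledge, these bounds have not been improved. The survey of Beygelzimer et al. (2016, Section 2.3) also describes dependence between subproblems as undesirable, and notes that all known logarithmic-time reductions without it are inconsistent.

Our formulation resembles the two-stage analysis of learning to defer in Mao (2025, Chapters 3 and 5 of the source numbering, on predictor-rejector abstention and two-stage deferral); see also Mao et al. (2023). There, a predictor is frozen, and a second model chooses between it and some experts. The conditional regret of this choice equals that of an ordinary classification problem multiplied by a total weight, and this weight determines the constants in the bound. A similar identity holds at each node of a tournament, with candidate labels as the experts. Designing a reduction then amounts to minimizing the total weight that any one label receives.

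Section 2 makes this formulation precise. Section 3 determines the optimal ratio, Section 4 the optimal number of stages, and Section 5 derives $\mathcal H$-consistency bounds. Our main contributions are:

- A pairwise reduction with ratio $2+\delta$ and $O_\delta(\log n)$ stages and calls, and a lower bound of $2-2/n$ for all reductions.
- For pairwise reductions with a deterministic decoder, ratio $3+\delta$ with $O_\delta(\log^2 n)$ calls, and a lower bound of $3(n-1)/(n+1)$ that allows importance weights.
- A reduction with ratio $2+\delta$, only $O_\delta(\log\log n)$ stages, and $n^{o(1)}$ calls.
- Matching lower bounds on the stages needed for a constant ratio: $\Omega(\log\log n)$ in general and $\Omega(\log n)$ for pairwise reductions.

## 2 Preliminaries

Let $\mathcal D$ be a distribution over $\mathcal X\times[n]$, with $n\ge2$, and let $p(x)$ be the vector of conditional label probabilities. A classifier that draws its prediction from $q(x)$ has excess error, or *regret*,
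$$\operatorname{reg}_{\mathcal D}(q)=\mathbb E_x\Big[\max_y p_y(x)-\langle q(x),p(x)\rangle\Big].$$
We use the same notation for binary classifiers. We write $e_y$ for a coordinate vector and $u_+=\max\{u,0\}$.

**Multi-stage reductions.** An *$r$-stage reduction* has a finite set of nodes, partitioned as $V=V_1\cup\dots\cup V_r$. For every vector of answers $b\in\{\pm1\}^V$, it specifies:

- For each label $y$, a distribution $\kappa(\cdot\mid b,y)$ over $V\times\{\pm1\}$. Its values on $V_t\times\{\pm1\}$ depend on $b$ only through the answers in $V_1,\dots,V_{t-1}$.
- A distribution $q(b)$ over $[n]$, called the *decoder*.

A binary classifier $f\colon\mathcal X\times V\to\{\pm1\}$ defines the multi-class classifier $q_f(x)=q(f(x,\cdot))$. It also defines a binary distribution $\mathcal D_f$: draw $(x,y)\sim\mathcal D$, draw $(v,\sigma)\sim\kappa(\cdot\mid f(x,\cdot),y)$, and return $((x,v),\sigma)$. The stages can be trained in order, and a Bayes classifier at each stage gives zero binary regret. The reduction has *ratio* $C$ if
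$$\operatorname{reg}_{\mathcal D}(q_f)\le C\operatorname{reg}_{\mathcal D_f}(f)\qquad\text{for all }\mathcal D\text{ and }f.$$
Its number of *calls* is the worst-case number of evaluations of $f$ needed to sample from $\kappa$ or from $q$.

**Weighted schemes.** A *scheme* consists of a decoder and, for each node $v$, a vector $g_v\in\mathbb R^n$ that depends only on answers from earlier stages. Node $v$ asks for the sign of $\langle g_v,p\rangle$. The *load* of label $y$ is $\sum_v|g_v(y)|$. The scheme is *valid* if, for all $p$ and $b$,
$$\max_y p_y-\langle q(b),p\rangle\le R,\qquad\text{where } R=\sum_v\big(-b_v\langle g_v,p\rangle\big)_+. \tag{1}$$
We call $R$ the *cost* of the answers.

**Lemma 1 (Ratio equals load).** *There is an $r$-stage reduction with ratio $C$ if and only if there is a valid $r$-stage scheme, with the same decoder, whose loads are always at most $C$.*

The proof is in Appendix A.1. A reduction is *pairwise* if each vector of the corresponding scheme has at most two nonzero entries. The basic example is deferral between two frozen predictors, for which $g_v=e_{h_1(x)}-e_{h_2(x)}$. This is also the binary problem at a node of the filter tree.

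In our definition, each multi-class example yields exactly one binary example. Another convention pools the weighted examples and normalizes by their expected total weight. Our upper bounds hold under that convention too, since the expected load is at most the largest load. Our lower bounds are stated for the definition above.

## 3 Optimal Regret Ratio

We first give a general way to assemble small selection procedures into a reduction. We use it here with pairwise comparisons, and in Section 4 with comparisons between groups. We freely add dummy labels of probability zero. If a decoder selects a dummy, it outputs label $1$, which cannot increase the regret.

### 3.1 Heats and Networks

A *heat* takes an ordered list of distinct labels, its *entrants*, and selects a fixed number of them, its *qualifiers*. It has its own nodes, with vectors supported on the entrants. These vectors and the selection depend only on positions in the list and on the heat's own answers. For all $p\ge0$ and all answers, we require
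$$\max_{y\text{ entrant}}p_y-\max_{y\text{ qualifier}}p_y\le\text{cost of the heat}. \tag{2}$$
A *duel* is the heat with two entrants $y,z$ and the single vector $e_y-e_z$. Its qualifier, or winner, is $y$ if the answer is $+1$ and $z$ otherwise. Its load is $1$.

A *network* partitions $N$ slots into heats. In each round, every heat is run with fresh nodes on the occupants of its slots. Each heat then lists its entrants, qualifiers first. A fixed bijection from pairs (heat, position in this list) to slots sends each label to its next slot. The first $G$ slots are the *top slots*.

We call it a *$(G,B,\beta)$-network* if there is a potential $\psi\colon[N]\to[0,B-1]$, equal to zero on the top slots, such that the following hold whenever the heat containing slot $i$ sends a label to slot $i'$:

- **(a)** if the label is a qualifier, then $i'$ is a top slot or $\psi(i')\le\psi(i)-1$;
- **(b)** in every case, $\psi(i')\le\psi(i)+\beta$.

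We run the network with a *delay* $D\ge1$. A label sent to a top slot in round $t$ plays there in round $t+D$. A label sent to any other slot plays in round $t+1$. All input labels play in round $1$. Dummies fill the remaining slots of round $1$ and the top slots of rounds $2,\dots,D$.

The *pool* $P_t$ consists of the $GD$ distinct labels scheduled for top slots in rounds $t,\dots,t+D-1$. It is determined by the rounds before $t$.

**Lemma 2 (Regret of the pool).** *Run a $(G,B,\beta)$-network for $B+T$ rounds. Let $p^*$ be the largest probability of an input label and let $R$ be the total cost of the heats. Then*
$$\sum_{t=B+1}^{B+T}\Big(p^*-\max_{y\in P_t}p_y\Big)\le(1+\beta)R.$$

The proof is in Appendix A.2. It combines the zero-one principle for comparator networks (Knuth, 1998) with a count of wins and losses of the kind used in searching with lies (Berlekamp, 1964; Rivest et al., 1980).

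### 3.2 General Transformation

**Theorem 3 (From networks to reductions).** *Let $K\ge8$, $G$ and $B$ be powers of two. Suppose there is a $(G,B,\beta)$-network with at least $n$ slots whose heats have load at most $\lambda$, at most $r_0$ stages, and at most $M$ nodes. Then there is a reduction with ratio*
$$\Big(1+\frac2K\Big)\max\Big\{(1+\beta)\lambda,\;2+\frac1K\Big\},$$
*with $O(KBr_0+GK^2)$ stages and $O(KB(M+GK^2))$ calls. Its decoder is a uniform mixture of $BGK^3$ deterministic decoders. It is pairwise if all heats are duels.*

The proof is in Appendix A.3. A second, small network selects one label from each pool. Composing two procedures would ordinarily add their loads. The delay prevents this: a label in the pool sits out almost all rounds of the outer network, so it is nearly always charged by only one of the two.

### 3.3 Reductions with Logarithmically Many Calls

**Theorem 4 (Ratio $2+\delta$).** *For every $\delta\in(0,1)$, there is a pairwise reduction with ratio $2+\delta$ that uses $\operatorname{poly}(1/\delta)\log n$ stages and calls.*

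**Theorem 5 (Lower bound on the ratio).** *Every reduction has ratio at least $2-2/n$.*

The proofs are in Appendices A.4 and B.1. The network of Theorem 4 resembles a Swiss-system tournament. Adjacent slots play each other, winners move toward the top by a factor of about $1+1/K$, and losers move away by about the same factor.

Thus the optimal ratio tends to $2$ as $n$ grows, and logarithmically many calls suffice to approach it. The decoder is random only through its choice among $O_\delta(\log n)$ deterministic classifiers. For every $\mathcal D$ and $f$, at least one of these satisfies the same bound.

### 3.4 Deterministic Decoders

If a single deterministic decoder must be fixed in advance, the optimal ratio of a tournament increases by one.

**Theorem 6 (Deterministic tournaments).** *For every $\delta\in(0,1)$, there is a pairwise reduction with a deterministic decoder, ratio $3+\delta$, $O_\delta(\log n)$ stages, and $O_\delta(\log^2 n)$ calls. Every pairwise reduction with a deterministic decoder has ratio at least $3(n-1)/(n+1)$.*

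The proofs are in Appendices A.5 and B.3. The upper bound adds a knockout with doubling weights, as in the final phase of error-correcting tournaments. The lower bound extends that of Beygelzimer et al. (2009) to weighted comparisons.

## 4 Optimal Number of Stages

We begin with negative results. They show that Theorem 4 uses the fewest stages possible for pairwise reductions, up to a constant factor, but they leave room for other reductions.

### 4.1 Negative Results

**Theorem 7 (Lower bounds on stages).**

1. *Every $r$-stage reduction has ratio at least $\frac1{88}\,n^{5^{-r}}$.*
2. *Every pairwise $r$-stage reduction has ratio at least $\frac18\,n^{1/r}$.*
3. *If a single-stage reduction has zero multi-class regret whenever the binary regret is zero, then its decoder makes at least $n-1$ calls in the worst case.*

The proof is in Appendix B.4. The first bound hides the best label in a rapidly shrinking sequence of sets, in the spirit of Valiant's (1975) bound for finding a maximum in parallel. A stage here may contain any number of arbitrary linear comparisons, so we mask them with random perturbations at decreasing scales. The third statement uses a dimension count like that of Ramaswamy and Agarwal (2016). It explains why no consistent single-stage reduction with logarithmic time has been found.

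### 4.2 Reductions with Doubly Logarithmically Many Stages

A Hadamard code can single out one label from a large group, provided that the other labels have nearly equal probabilities. We find such groups by observing that a label that is ranked below a set of labels, yet beats their average, must be close to that average unless the answers are costly.

Fix $K\ge8$ and a power of two $\varphi\ge3K^2$. Let $s=\varphi^2$, $m=s^7$ and $W=s^6$. The *sieve* on $m$ entrants proceeds as follows.

1. **Ranking (one stage).** Every pair of entrants plays a duel with weight $1/(Km)$. Rank the entrants by decreasing number of wins, breaking ties by position. Mark the first $W$.

2. **Screening ($K$ stages).** Initially all entrants are active. In step $t=1,\dots,K$, divide the active entrants, in rank order, into windows of size $W$. The last window may be shorter. For each $y$ outside the first window, let $U$ be the window preceding its own, and use the vector
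$$\frac1K\Big(e_y-\frac1W\sum_{z\in U}e_z\Big).$$
The entrants answered $+1$ become inactive. Those from the same window and step form a *cluster*.

3. **Coding (one stage).** Let $F$ be a cluster formed in step $t$. If $|F|<s^4$, mark all of it. Otherwise let $Q=\lfloor|F|/s\rfloor$, identify $sQ$ of its members with $\{0,\dots,s-1\}\times\mathbb Z_Q$, and mark the rest. Each $(a,c)\in\mathbb Z_Q^2$ defines a *line* $\{(i,a+ic):0\le i<s\}$. For every line and every nonconstant row $\chi$ of the Sylvester-Hadamard matrix of order $s$, use the vector
$$\frac{\omega}{Q(s-1)}\sum_{i=0}^{s-1}\chi(i)\,e_{(i,\,a+ic)},\qquad\omega=\frac{2(K-t+1)}K.$$
Each member $y$ of the grid occurs in $Q(s-1)$ of these nodes. Let $\rho_y$ be the average of $b_v\operatorname{sign}g_v(y)$ over them, and mark $y$ if $\rho_y\ge1/K$.

**Lemma 8 (Guarantees for the sieve).** *The sieve marks at most $m/\varphi$ entrants. Complete them to $m/\varphi$ qualifiers in order of position, and divide all vectors by $1-4/K$. The result is a heat on $m=\varphi^{14}$ entrants with $K+2$ stages, at most $3m^2$ nodes, and load at most $(2+3/K)/(1-4/K)$.*

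The proof is in Appendix C.1. Ranking by number of wins was analyzed by Balcan et al. (2008), and we give a short proof of the special case we need.

A sieve has about twice the load of a duel. However, it has so few qualifiers that the other entrants hardly lose ground, which allows $\beta$ close to $0$ rather than close to $1$. The product $(1+\beta)\lambda$ therefore stays close to $2$.

**Theorem 9 (Optimal ratio with the optimal number of stages).** *For every fixed $\delta\in(0,1)$ and all $n\ge16$, there is a reduction with ratio $2+\delta$, $O_\delta(\log\log n)$ stages, and $n^{o(1)}$ calls. The same holds with a deterministic decoder and ratio $3+\delta$.*

The proof is in Appendix C.2. By Theorem 7, ratio $C$ requires at least $\log_5\big(\ln n/\ln(88C)\big)$ stages. Hence, for every fixed $C>2$, the least number of stages is $\Theta(\log\log n)$.

## 5 $\mathcal H$-Consistency Bounds

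The binary classifier is usually trained with a surrogate loss. Let $\mathcal H$ be a set of functions $h\colon\mathcal X\times V\to\mathbb R$ that can produce either sign at every point. For a loss $\ell$, let $\mathcal E_\ell(h)$ be the expected loss and $\mathcal E^*_\ell(\mathcal H)$ its infimum over $\mathcal H$. The minimizability gap $\mathcal M_\ell(\mathcal H)$ is $\mathcal E^*_\ell(\mathcal H)$ minus the expected pointwise infimum of the conditional loss.

Following Awasthi et al. (2022), a margin loss $\Phi$ admits an *$\mathcal H$-consistency bound* with function $\Gamma$ if, for every distribution and every $h\in\mathcal H$,
$$\mathcal E_{0\text{-}1}(h)-\mathcal E^*_{0\text{-}1}(\mathcal H)+\mathcal M_{0\text{-}1}(\mathcal H)\le\Gamma\big(\mathcal E_\Phi(h)-\mathcal E^*_\Phi(\mathcal H)+\mathcal M_\Phi(\mathcal H)\big).$$
Since both signs are available, the left side is the binary regret of $\operatorname{sign}h$. Applying this inequality to the induced distribution gives the following.

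**Corollary 10 (Bounds for surrogate losses).** *Suppose $\Phi$ admits an $\mathcal H$-consistency bound with function $\Gamma$. For the reductions with ratio $2+\delta$ in Theorems 4 and 9, every $h\in\mathcal H$ satisfies*
$$\operatorname{reg}_{\mathcal D}(q_{\operatorname{sign}h})\le(2+\delta)\,\Gamma\big(\mathcal E_\Phi(h)-\mathcal E^*_\Phi(\mathcal H)+\mathcal M_\Phi(\mathcal H)\big),$$
*where the right side is evaluated under $\mathcal D_{\operatorname{sign}h}$.*

For the hinge loss and the family of all measurable functions, $\Gamma(t)=t$. The bound is then linear, with a constant independent of the number of classes.

## 6 Conclusion

The optimal regret ratio for reducing multi-class to binary classification tends to $2$, and any fixed larger ratio requires $\Theta(\log\log n)$ stages. Pairwise tournaments can approach the same ratio with logarithmically many calls, but need exponentially more stages.

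We have not optimized the dependence on $1/\delta$, which is polynomial in Theorem 4 and exponential in Theorem 9. Two questions remain open: whether polylogarithmically many calls are compatible with $O(\log\log n)$ stages, and whether comparisons between groups let a deterministic decoder achieve a limiting ratio below $3$.

## References

- E. Allwein, R. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *JMLR*, 2000.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. H-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford and G. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 2008.
- E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.
- A. Beygelzimer, H. Daumé III, J. Langford and P. Mineiro. Learning reductions that really work. *Proceedings of the IEEE*, 2016. arXiv:1502.02704.
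- A. Beygelzimer, J. Langford and P. Ravikumar. Error-correcting tournaments. *ALT*, 2009.
- T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.
- D. Knuth. *The Art of Computer Programming*, Volume 3, second edition, 1998.
- J. Langford and A. Beygelzimer. Sensitive error correcting output codes. *COLT*, 2005.
- A. Mao. *Theory and Algorithms for Learning with Multi-Class Abstention and Multi-Expert Deferral*. PhD thesis, New York University, 2025. arXiv:2512.22886.
- A. Mao, C. Mohri, M. Mohri and Y. Zhong. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- R. Rivest, A. Meyer, D. Kleitman, K. Winklmann and J. Spencer. Coping with errors in binary search procedures. *JCSS*, 1980.
- L. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 1975.

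## Appendix A. Proofs of the Upper Bounds on the Ratio

### A.1 Proof of Lemma 1

Given a reduction with ratio $C$, set
$$g_v(y)=C\big(\kappa(v,+1\mid b,y)-\kappa(v,-1\mid b,y)\big).$$
The loads are at most $C$.

Conversely, given a scheme with loads at most $C$, emit $(v,\operatorname{sign}g_v(y))$ with probability $|g_v(y)|/C$. Assign the remaining probability to an extra node in $V_r$, with a uniformly random sign. This probability depends only on the stages before $r$.

In both cases, given $x$, the probability of $(v,+1)$ minus that of $(v,-1)$ is $\langle g_v,p(x)\rangle/C$. Node $v$ contributes the absolute value of this difference to the regret if its answer has the wrong sign, and zero otherwise. Hence $\operatorname{reg}_{\mathcal D_f}(f)=\mathbb E_x[R]/C$. Taking expectations shows that (1) implies ratio $C$. Distributions concentrated on one input give the converse. ∎

### A.2 Proof of Lemma 2

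Fix $\tau\in(0,p^*)$ and call a label *good* if its probability exceeds $\tau$. Call a heat an *upset* if it has a good entrant but no good qualifier. Let $L(\tau)$ be the number of upsets.

We follow a good label through the network, starting with a best input label. When it enters a heat that is not an upset, we switch to a good qualifier. In an upset, we keep the same label. In each round, the followed label either plays in a non-top slot or belongs to the pool.

Consider a maximal run of $d$ consecutive rounds in which it plays in non-top slots. Let $\psi_0$ be the potential of the first slot, and let $l$ be the number of upsets that it meets in the first $d-1$ rounds. Conditions (a) and (b) give $0\le\psi_0+\beta l-(d-1-l)$. Therefore
$$d\le\psi_0+1+(1+\beta)l.$$

If the run starts in round $1$, then $\psi_0+1\le B$, so at most $(1+\beta)l$ of its rounds come after round $B$. Any other run is entered from a top slot. By (a), this entry is caused by an upset, and by (b), $\psi_0\le\beta$. In that case $d\le(1+\beta)(l+1)$.

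The upsets charged to different runs are distinct. Hence at most $(1+\beta)L(\tau)$ rounds after round $B$ have no good label in the pool. The integral of this number of rounds over $\tau\in(0,p^*)$ is the left side of the lemma. The integral of $L(\tau)$ is the sum of the left sides of (2) over all heats, which is at most $R$. ∎

### A.3 Proof of Theorem 3

**The ladder.** We first select among an even number $m$ of labels, using a variant of odd-even transposition sorting. Duel $j$ is played between slots $2j-1$ and $2j$. Its winner goes to slot $\max\{2j-2,1\}$ and its loser to slot $\min\{2j+1,m\}$. This map is a bijection. With $\psi(i)=\lceil i/2\rceil-1$, it defines a $(1,m/2,1)$-network.

Run it with delay $1$ for $m/2+Km$ rounds, giving every duel weight $2/(Km)$. Output the occupant of slot $1$ in a uniformly random round among the last $Km$. By Lemma 2, the expected regret relative to the best of the $m$ labels is at most the weighted cost. Every load is at most $2+1/K$.

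**The reduction.** Run the given network on $[n]$ with delay $K$ for $B+T$ rounds, where $T=KB$. Multiply its vectors by $(1+\beta)/T$. For each of the last $T$ rounds $t$, run a separate ladder on $P_t$, ordered by scheduled round and slot, and multiply its vectors by $1/T$. Output the selection of a uniformly random ladder.

If $\hat y_t$ denotes the selection from $P_t$, the conditional regret is
$$\frac1T\sum_t\Big(p^*-\max_{y\in P_t}p_y\Big)+\frac1T\sum_t\Big(\max_{y\in P_t}p_y-\mathbb E\,p_{\hat y_t}\Big).$$
By Lemma 2, the first term is at most the weighted cost of the outer network. The second is at most that of the ladders. Thus the scheme is valid.

**Load.** Let $\gamma=\max\{(1+\beta)\lambda,\,2+1/K\}$. Each outer heat and each ladder adds at most $\gamma/T$ to the load of a participant. A label takes part in both a heat and the ladder of the same round only if it plays in a top slot in that round. Such rounds are at least $K$ apart, so at most $T/K=B$ of them occur among the last $T$. Every load is therefore at most $\gamma(T+2B)/T=\gamma(1+2/K)$, and Lemma 1 gives the ratio.

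**Stages and calls.** The outer network has at most $(K+1)Br_0$ stages. The ladders, with $m=GK$, then run in parallel in $O(GK^2)$ stages. The decoder chooses uniformly among $T\cdot Km=BGK^3$ outputs.

To sample from $\kappa$, follow the label $y$ forward. Query all nodes of each heat that it enters, and one duel per round in each ladder that it enters. These answers determine all nonzero values $g_v(y)$. To predict, trace the chosen slot backward. The inverse bijection identifies the previous heat, whose answers identify the previous slot. Both procedures use $O(KB(M+GK^2))$ calls. ∎

### A.4 Proof of Theorem 4

Let $K\ge8$ be a power of two, $\eta=1/K$ and $G=K^2$. Let $N$ be the least even integer with $N\ge\max\{n,G\}$. Duel $j$ is played between slots $2j-1$ and $2j$. Give its winner the key $2j/(1+\eta)$ and its loser the key $2j/(1-\eta)$. Assign slots in increasing order of keys, with winners first in case of a tie.

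At most $u(1+\eta)/2+u(1-\eta)/2=u$ keys are at most $u$. Hence the new slot of every label is at most its key.

Write $\bar i=\max\{i,G\}$ and define
$$a=\ln\frac{1+\eta}{1+\eta^2},\qquad\psi(i)=\frac1a\ln\frac{\bar i}G,\qquad\beta=\frac1a\ln\frac{1+\eta^2}{1-\eta}.$$
If slot $i$ belongs to duel $j$, then $2j\le i+1\le(1+\eta^2)\bar i$. The winner's new slot is therefore at most $e^{-a}\bar i$, which gives (a). The loser's new slot is at most $e^{a\beta}\bar i$, which gives (b).

We have $a=\eta+O(\eta^2)$ and $\beta=1+O(\eta)$, so $B$ can be chosen as a power of two with $B=O(K\log n)$. Theorem 3 with $\lambda=r_0=M=1$ gives ratio $2+O(1/K)$ and $O(K^6\log n)$ stages and calls. Take $K$ of order $1/\delta$. ∎

### A.5 Proof of the Upper Bound in Theorem 6

Consider a valid scheme whose decoder is uniform over a list of $L$ candidate labels, possibly repeated, where $L$ is a power of two. Treat the candidates as tokens of mass $1/L$. We add $\log_2L$ stages, indexed by $j=0,\dots,\log_2L-1$.

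In stage $j$, all tokens have mass $w=2^j/L$. First pair up tokens carrying the same label, until at most one token of each label is unpaired. Then pair the remaining tokens, which are even in number, and let each such pair play a duel with weight $w$. Replace every pair by one token of mass $2w$ carrying the common or winning label.

A duel changes the mass-weighted average of $p$ by $w(p_{\rm winner}-p_{\rm loser})$, which is at least minus its cost. Thus the scheme that outputs the last token is valid and has a deterministic decoder. Each label plays at most one duel per added stage, so its load increases by at most $\sum_j2^j/L<1$. Identifying all candidates multiplies the number of calls by $O(L)$. Apply this to Theorem 4, where $L=O_\delta(\log n)$. ∎

## Appendix B. Proofs of the Lower Bounds

By Lemma 1, we may work with a valid scheme whose loads are at most $C$.

### B.1 Proof of Theorem 5

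Choose all answers independently and uniformly. Independently choose a uniform label $y$, and let $p=e_y$. The expected left side of (1) is $1-1/n$. Since $b_v$ is independent of $g_v(y)$, the expected cost is $\frac12\mathbb E\sum_v|g_v(y)|\le C/2$. ∎

### B.2 Perturbations of the Uniform Distribution

Call a node *balanced*, given the earlier answers, if $\sum_yg_v(y)=0$. In the proofs of the remaining bounds on the ratio, we answer every unbalanced node with the sign of $\sum_yg_v(y)$.

Fix such an answer vector and any $\theta\in\mathbb R^n$. Let $p$ be proportional to $\mathbf 1+\varepsilon\theta$. For small $\varepsilon>0$, the finitely many unbalanced nodes have zero cost. Rescaling (1) then gives
$$\max_y\theta_y-\langle q(b),\theta\rangle\le\sum_{v\text{ balanced}}\big(-b_v\langle g_v,\theta\rangle\big)_+. \tag{3}$$
In a pairwise scheme, every nonzero balanced node is a weighted duel.

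### B.3 Proof of the Lower Bound in Theorem 6

Process the nodes one at a time, in stage order. Let $l_y$ be the total weight of the duels lost by $y$ so far. By (3) with $\theta=e_y$, every label other than the decoder's output must finish with $l_y\ge1$.

**Claim.** *As long as label $1$ has won all its duels, every $y\ne1$ with $l_y<1$ has played duels of total weight at most $C-1$.*

Otherwise, let $y$ win all its remaining duels, and let label $1$ win against every other opponent. The remaining duels of $y$ have total weight less than $1$. Thus both $l_y<1$ and $l_1<1$ at the end, a contradiction. This proves the claim.

Now let label $1$ win all its duels, and decide every other duel by a fair coin. Call a duel *live for $y$* if $y$ plays in it and $l_y<1$ beforehand. Since $l_1=0$ at the end, every $y\ne1$ loses weight at least $1$ in its live duels.

The live duels of $y$ against labels other than $1$ have total weight at most $C-1$. To see this, apply the claim to the history in which $y$ wins the last of them. If there are none, use $C\ge1$, which follows from Theorem 5. In expectation, $y$ loses half of this weight. The duels involving label $1$ have total weight at most $C$. Summing over $y\ne1$ gives
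$$n-1\le(n-1)\frac{C-1}2+C,$$
which is equivalent to $C\ge3(n-1)/(n+1)$. ∎

### B.4 Proof of Theorem 7

**General reductions.** Let $\nu=\lfloor n^{5^{-r}}\rfloor$. If $\nu<2$, Theorem 5 suffices. Otherwise set $n_t=\nu^{5^{r-t}}$ for $0\le t\le r$.

Let $A_0=[n_0]$, and let $A_t$ be a uniformly random subset of $A_{t-1}$ of size $n_t$. For $1\le t\le r$, draw a vector $\xi_t$ as follows, using fresh independent randomness:

- It is zero outside $A_{t-1}$.
- Its entries on $A_{t-1}\setminus A_t$ are independent and uniform on $[0,1]$.
- Its entries on $A_t$ share one value, uniform on $[1,2]$.

Finally, draw $y^*$ uniformly from $A_r$, and set
$$\theta^{t}=\sum_{j=1}^tn_{j-1}\xi_j,\qquad\theta=\theta^{r}+e_{y^*}.$$
Answer each balanced node $v\in V_t$ with the sign of $\langle g_v,\theta^t\rangle$, using $+1$ in case of a tie.

Every $\xi_t$ is maximized at $y^*$, so $\theta_{y^*}$ exceeds every other entry of $\theta$ by at least $1$. The answers are fixed before $y^*$ is drawn. The expected left side of (3) is therefore at least $1-1/\nu\ge1/2$.

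We now bound the cost of stage $t$. Condition on the draws for earlier stages, which fixes its vectors. Write $\|g\|_A=\sum_{y\in A}|g(y)|$. The vector $\theta-\theta^t$ is supported on $A_t$, and its entries are at most $1+2\sum_{j=t}^{r-1}n_j\le3n_t$. Hence a balanced node with vector $g$ costs at most
$$(\Lambda-|X|)_+,\qquad\text{where }X=\langle g,\theta^t\rangle\text{ and }\Lambda=3n_t\|g\|_{A_t}.$$
Let $y_1$ and $y_2$ be the labels of $A_{t-1}$ with the largest and second largest values of $|g|$, with ties broken in a fixed way.

*Case 1: both belong to $A_t$.* This has probability at most $(n_t/n_{t-1})^2$, and the cost is at most $3n_t\|g\|_{A_{t-1}}$. Since $\sum_{v\in V_t}\|g_v\|_{A_{t-1}}\le Cn_{t-1}$, the total expected cost from this case is at most $3Cn_t^3/n_{t-1}=3C/n_t^2$.

*Case 2: at least one lies outside $A_t$.* Condition also on $A_t$, and let
$$\sigma=\max\Big\{\Big|\sum_{y\in A_t}g(y)\Big|,\ \max_{z\in A_{t-1}\setminus A_t}|g(z)|\Big\}.$$
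If $y_1\notin A_t$, then $\|g\|_{A_t}\le n_t\sigma$. Otherwise $y_2\notin A_t$, so $|g(y)|\le\sigma$ on $A_t\setminus\{y_1\}$, and consequently $|g(y_1)|\le n_t\sigma$. In both situations, $\|g\|_{A_t}\le2n_t\sigma$.

If $\sigma=0$, the cost is zero. Otherwise $X$ has an independent summand that is uniform on an interval of length $n_{t-1}\sigma$. Its density is thus at most $1/(n_{t-1}\sigma)$, and
$$\mathbb E(\Lambda-|X|)_+\le\frac{\Lambda^2}{n_{t-1}\sigma}\le\frac{18n_t^3}{n_{t-1}}\|g\|_{A_t}.$$
Since $\sum_{v\in V_t}\|g_v\|_{A_t}\le Cn_t$, the total expected cost from this case is at most $18C/n_t$.

Stage $t$ therefore has expected cost at most $20C/n_t$. As $n_{t-1}\ge16n_t$, the sum over all stages is at most $22C/\nu$. Inequality (3) gives $C\ge\nu/44\ge n^{5^{-r}}/88$.

**Pairwise reductions.** Let $\nu=\lfloor(n/2)^{1/r}\rfloor$ and $n_t=2\nu^{r-t}$. Draw the sets $A_t$ and the label $y^*$ as above, and take $\theta=e_{y^*}$. In stage $t$, let labels in $A_t$ beat labels outside it, and answer all other balanced nodes by $+1$. The expected left side of (3) is at least $1/2$.

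A duel in stage $t$ has positive cost only if it is between $y^*$ and another member of $A_t$. Given $y^*$ and $A_0,\dots,A_{t-1}$, the duels of that stage are fixed, and a given opponent lies in $A_t$ with probability at most $(n_t-1)/(n_{t-1}-1)\le1/\nu$. Thus the expected total cost is at most $1/\nu$ times the expected load of $y^*$. It follows that $C\ge\nu/2\ge n^{1/r}/8$.

**Single-stage reductions.** The vectors $g_v(y)=\kappa(v,+1\mid y)-\kappa(v,-1\mid y)$ do not depend on the answers. Take $p$ uniform and answers with zero regret. Suppose that, with positive probability, the decoder queries a set $S$ of at most $n-2$ nodes and outputs $\hat y$.

There is a nonzero $\theta$ orthogonal to $\mathbf 1$ and to all $g_v$ with $v\in S$. After negating it if necessary, $\theta_{\hat y}\le0<\max_y\theta_y$. For the distribution $p+\varepsilon\theta$ with small $\varepsilon>0$, keep the answers on $S$ and answer all other nodes correctly. The binary regret is still zero. The decoder still outputs $\hat y$ with positive probability, although $\hat y$ is now suboptimal. ∎

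## Appendix C. Proofs of the Upper Bound on Stages

### C.1 Proof of Lemma 8

We work with the vectors before their division by $1-4/K$.

**Load and nodes.** Ranking contributes at most $1/K$ to a load. A screening step contributes at most $2/K$ for an active entrant: $1/K$ from its own node, and at most $1/K$ from the nodes of the next window. An entrant that becomes inactive in step $t$ thus has load at most $1/K+2t/K+\omega=2+3/K$. Any other entrant has load at most $2+1/K$.

Ranking and screening each use at most $m^2$ nodes. Index the coding nodes by the step, the window, $a$, $c$ and $\chi$, giving unused indices the zero vector. Since $Q\le s^5$, there are at most $K\cdot s\cdot s^{10}\cdot s\le m^2$ of them.

**Number of marks.** The first window contributes $s^6$ marks. There are at most $Ks$ clusters, so small clusters and members left outside the grids contribute at most $Ks\cdot s^4\le s^6$.

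For a line $J$ through $y$, let $\rho_{y,J}$ be the average of $b_v\operatorname{sign}g_v(y)$ over the $s-1$ nodes of $J$. Orthogonality of the Hadamard rows gives $\sum_{y\in J}\rho_{y,J}^2=s/(s-1)\le2$. A grid has $Q^2$ lines, and $\rho_y$ is the average of $\rho_{y,J}$ over the $Q$ lines through $y$. Jensen's inequality gives $\sum_y\rho_y^2\le2Q\le2|F|/s$. At most $2K^2|F|/s$ members of $F$ therefore have $\rho_y\ge1/K$.

The clusters are disjoint, so the total number of marks is at most $(2+2K^2)s^6\le\varphi s^6=m/\varphi$.

**A ranking inequality.** Let $R$ be the cost of the sieve. Let $I$ be the sum of $(p_{\rm loser}-p_{\rm winner})_+$ over the ranking duels, so that $I\le KmR$. We claim that if every member of $U$ is ranked before every member of $Z$, then
$$\sum_{z\in U,\,y\in Z}(p_y-p_z)_+\le2I\le2KmR. \tag{4}$$

Fix $\tau$ and call an entrant good if its probability exceeds $\tau$, and bad otherwise. Let $u$ be the number of bad entrants, and $I_\tau$ the number of duels in which a bad entrant beats a good one. Suppose $Z$ has $j\ge1$ good members and $U$ has $j'\ge1$ bad members.

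The average number of wins of the former is at least $u+(j-1)/2-I_\tau/j$. That of the latter is at most $u-j'+(j'-1)/2+I_\tau/j'$. By the ranking, the first average is at most the second. Hence
$$\frac{j+j'}2\le I_\tau\Big(\frac1j+\frac1{j'}\Big),$$
that is, $jj'\le2I_\tau$. This is trivial if $jj'=0$. Integrating over $\tau$ proves (4).

**Regret.** Let $y^*$ be a best entrant, let $p^*=p_{y^*}$, and let $\Delta$ be the difference between $p^*$ and the largest probability of a marked entrant. We must show $R\ge(1-4/K)\Delta$. We may assume $\Delta>0$ and $R\le\Delta$. In particular, $y^*$ is unmarked.

The first window is the same in every screening step and has mean probability at most $p^*-\Delta$. By (4), the mean $\mu$ of any full window satisfies
$$p^*-\mu\ge\Delta-\frac{2KmR}{W^2}\ge\Big(1-\frac1K\Big)\Delta. \tag{5}$$
Each screening step in which $y^*$ is answered $-1$ therefore costs at least $(1-1/K)\Delta/K$. If this happens in all $K$ steps, we are done.

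Otherwise, $y^*$ enters a cluster $F$ in some step $t$. Since it is unmarked, it belongs to the grid of $F$, and $Q\ge s^3$. Let $\mu$ be the mean of the window against which $F$ was screened. All members of $F$ were answered $+1$, so $\sum_{y\in F}(\mu-p_y)_+\le KR$. Convexity and (4) give $\sum_{y\in F}(p_y-\mu)_+\le2KmR/W=2KsR$. Thus
$$\sum_{y\in F}|p_y-\mu|\le3Ks\Delta.$$

Any other grid member shares fewer than $s$ lines with $y^*$. Indeed, it shares none if their first coordinates agree. If these coordinates are $i\ne i'$, the congruence determining the slope $c$ has at most $\gcd(|i-i'|,Q)<s$ solutions. Consequently,
$$\frac1Q\sum_{J\ni y^*}\ \sum_{y\in J\setminus\{y^*\}}|p_y-\mu|\le\frac{3Ks^2\Delta}Q\le\frac\Delta K. \tag{6}$$

Every nonconstant Hadamard row sums to zero. A node $v$ of a line $J\ni y^*$ therefore satisfies
$$\operatorname{sign}g_v(y^*)\,\langle g_v,p\rangle\ge\frac\omega{Q(s-1)}\Big(p^*-\mu-\sum_{y\in J\setminus\{y^*\}}|p_y-\mu|\Big).$$
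Since $\rho_{y^*}<1/K$, at least a fraction $(1-1/K)/2$ of these $Q(s-1)$ nodes have $b_v=-\operatorname{sign}g_v(y^*)$. By (5) and (6), their total cost is at least
$$\omega\Delta\Big[\frac12\Big(1-\frac1K\Big)^2-\frac1K\Big]\ge\frac{K-t+1}K\Big(1-\frac4K\Big)\Delta.$$
Adding the costs of the first $t-1$ screening nodes of $y^*$ gives $R\ge(1-4/K)\Delta$. Dividing the vectors by $1-4/K$ yields (2) and the stated load. ∎

### C.2 Proof of Theorem 9

Let $K\ge8$ be a power of two, and set
$$\ell_0=15K,\qquad G=2^{\ell_0},\qquad\ell_1=\max\Big\{\ell_0,\Big\lceil\frac{\log_2n}{\log_2\log_2n}\Big\rceil\Big\}.$$
Let $N$ be the least power of two with $N\ge\max\{n,G\}$. The *level* of slot $i$ is $\lceil\log_2\max\{i,G\}\rceil$. Level $\ell_0$ consists of the top slots, and level $\ell>\ell_0$ has $2^{\ell-1}$ slots.

Put $d_\ell=\lfloor\min\{\ell,\ell_1\}/15\rfloor\ge K$. Partition level $\ell$ into sieves on consecutive slots, with $\varphi=2^{d_\ell}$. This is possible because $14d_\ell\le\ell-1$ and $2^{d_\ell}\ge3K^2$.

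Number all qualifiers in the order of their heats and give the $j$th the key $2j-1$. Number the non-qualifiers in the same way and give the $j$th the key $2j$. Assign slots in increasing order of keys. Every new slot is at most the corresponding key. Give each slot of level $\ell$ the potential
$$\psi=\sum_{\ell_0<j\le\ell}\frac2{d_j}.$$

A label from level $\ell$ has key at most $2^{\ell+1}$, so its level increases by at most one. This gives (b) with $\beta=2/K$.

For $j\le\ell$, we have $d_j\ge d_\ell-1-(\ell-j)/15$. The number of qualifiers from levels up to $\ell$ is thus at most
$$\sum_{j=\ell_0}^{\ell}2^{j-d_j}\le2^{\ell-d_\ell+1}\sum_{i\ge0}2^{-14i/15}\le2^{\ell-d_\ell+3}.$$
A qualifier from level $\ell$ therefore either reaches a top slot or decreases its level by at least $d_\ell-4\ge d_\ell/2$. Each level crossed contributes at least $2/d_\ell$ to the potential. This gives (a).

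Since $d_j\ge\min\{j,\ell_1\}/30$, we can take $B$ to be a power of two with
$$B=O\Big(\log\ell_1+\frac{\log n}{\ell_1}\Big)=O_K(\log\log n).$$
By Lemma 8, the heats have $\lambda=2+O(1/K)$, $r_0=K+2$ and $M\le3\cdot4^{\ell_1}$. Theorem 3 gives ratio $2+O(1/K)$, with $O_K(\log\log n)$ stages and $n^{o(1)}$ calls for fixed $K$. Take $K$ of order $1/\delta$.

The decoder has $L=O_\delta(\log\log n)$ candidates. The transformation of Appendix A.5 makes it deterministic, increases the ratio by less than one, and preserves the stated orders of stages and calls. ∎
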